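\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\one}{\mathbf 1}

\title{Near-Instance-Optimal Single-Machine Scheduling\\ with Coarse Predictions and Costly Preemption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ jobs of unknown size, all available at time zero on one machine. The cost is total completion time plus a price $\kappa>0$ per interruption. Each job carries a report, such as a predicted interval, that may be wrong, and there are $k$ distinct reports. Our benchmark $V$ is the least expected cost of a policy that is told the multiset of true sizes behind each report, when those sizes are dealt to the jobs in random order.

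For every $\eps\in(0,1]$ we give one randomized policy, with no knowledge of the sizes, whose expected cost on every instance is at most
\[
(1+\eps)V+2^{O(1/\eps)}\bigl(\kappa\sqrt{kn}+k^2p_{\max}\bigr),
\]
where $p_{\max}$ is the largest size. For small fixed $\eps$, lower bounds against all policies show that both additive terms have the right order. If sizes lie in a fixed known range and $k=o(n)$, one policy asymptotically comes within $1+\eps$ of the best competitive ratio for valid reports and of the best ratio for arbitrary reports, at any price. A related bound holds for independent, finitely supported sizes that are stochastically ordered by their reports, which may then all be distinct.
\end{abstract}

\section{Introduction and contributions}
Bridges \cite{bridges} studies $1||\sum C_j$ with unknown processing times, reported intervals, and an additive price for interruptions. His policy follows the reports until one is violated and then serves the jobs up to geometric thresholds. He optimizes a bound within this family, and leaves open both optimality among all resumable policies and a matching lower bound.

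We ask for optimality one instance at a time. Imagine a competitor that is told how many jobs of each true size stand behind each report, but not which job is which. It knows exactly how far each report can be trusted, and it may use any adaptive policy. Any worst-case guarantee that ignores job labels also holds for this competitor. We show that a policy which starts with no information about the sizes can match it to within $1+\eps$ and two additive terms, and that these terms cannot be avoided.

\paragraph{Contributions.}
Throughout, jobs are unweighted and released at time zero, $\kappa>0$ is known, and $k$ counts the distinct reports.
\begin{enumerate}[leftmargin=*]
\item One randomized policy costs at most $(1+\eps)V+2^{O(1/\eps)}(\kappa\sqrt{kn}+k^2p_{\max})$ in expectation on every instance, where $V$ is the competitor's cost (Theorem~\ref{thm:main}). No range, distribution, or coverage assumption is needed. The bound is informative when reports are coarse, that is, when $k$ is small compared with $n$.
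\item For small fixed $\eps$, neither additive term can be reduced by more than a constant factor (Theorem~\ref{thm:lower} and Proposition~\ref{prop:lower}). The first lower bound takes $n$ to be a large multiple of $k$, and the second takes $k\ge2$.
\item For sizes in a fixed known range and $k=o(n)$, the tradeoff between consistency and robustness vanishes asymptotically, uniformly in the price (Corollary~\ref{cor:range}).
\item For independent, finitely supported sizes that are stochastically ordered by their reports, the order alone suffices to match a policy that knows all $n$ distributions, again up to $1+\eps$ and additive terms (Theorem~\ref{thm:random}).
\item For $k=1$, a deterministic policy costs at most $20V$, with no additive term (Proposition~\ref{prop:rr}).
\end{enumerate}
The analysis rests on a linear relaxation indexed by the number of unfinished jobs. The term $\kappa\sqrt{kn}$ reflects a limit on what can be learned in time. Sampling cheaply reveals the size distribution except for roughly the $\sqrt{kn}$ longest jobs. Those jobs are too expensive to measure while everything else waits, yet their lengths affect which early interruptions are worth their price.

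\section{Model, interruption cost, and the informed benchmark}
\begin{definition}[Instance and classes]
Job $j\in\{1,\dots,n\}$ has size $p_j>0$. The jobs are partitioned into $k$ known \emph{classes}. The main example puts two jobs in one class when they have the same reported interval, possibly after rounding. Write $N_c(z)$ for the number of class-$c$ jobs with $p_j>z$, and $N=\sum_cN_c$.
\end{definition}

\begin{definition}[Policies and cost]
A policy serves at most one job at a time, keeps completed service, and finishes all jobs using finitely many service intervals. It observes a size only when the job completes, and it may be randomized. A job served in $t$ maximal intervals has $t-1$ interruptions. The cost is
\[
J=\sum_jC_j+\kappa\cdot\#\{\text{interruptions}\}.
\]
\end{definition}

The sum $\sum_jC_j$ is the time integral of the number of unfinished jobs, which we call the \emph{holding cost}. A policy may \emph{simulate} service by advancing an internal clock without using the machine. Omitting service in this way creates no additional interruptions.

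\begin{definition}[Informed benchmark]
A \emph{shuffle} $\sigma$ permutes the entries of $p$ within each class, giving a vector $p^\sigma$. With $\sigma$ uniformly random, put
\[
V(p)=\inf_A\E\,J_A(p^\sigma).
\]
The infimum is over all policies, including those designed for this particular $p$. By averaging, deterministic policies suffice. Entries equal to zero are deleted, and the empty instance has value zero.
\end{definition}

The clairvoyant optimum $\OPT$ is attained by the shortest-processing-time (SPT) order. Hence
\begin{equation}\label{eq:opt}
V(p)\ge\OPT(p)=\sum_jp_j+\sum_{i<j}\min\{p_i,p_j\}\ge\frac12\int_0^\infty N(z)^2\,dz.
\end{equation}
We write $p\wedge y$ for the vector with entries $\min\{p_j,y\}$. All constants hidden by $O(\cdot)$ are absolute.

\begin{lemma}[Monotonicity and splitting]\label{lem:split}
If $0<\bar p\le p$ coordinatewise, then $V(\bar p)\le V(p)$. For every $y\ge0$,
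\[
V(p\wedge y)+V\bigl((p-y)^+\bigr)\le V(p).
\]
\end{lemma}
\begin{proof}
Fix a deterministic policy $A$. Call the first $\bar p_i$ units of entry $i$ its lower part, and the rest its upper part. Group the entries by class and by the value of $\bar p_i$. For a shuffle $\sigma$, let $\omega$ record, for each group, the order in which $A$ finishes the lower parts of its entries.

From $\bar p^\sigma$ and $\omega$ we can replay $A$: whenever a job finishes its lower part, $\omega$ tells which entry it carries. So $\sigma\mapsto(\bar p^\sigma,\omega)$ is injective. There are as many pairs of a vector and a tuple of orders as there are shuffles, so the map is a bijection and $\omega$ is independent of $\bar p^\sigma$. For fixed $\omega$, the replay with upper parts simulated is a policy for $\bar p$. Thus $V(\bar p)$ is at most the expected cost of the schedule of $A$ restricted to lower parts. This proves the first claim.

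Now take $\bar p=p\wedge y$ with $y>0$. Condition on which jobs have size above $y$ and on the sizes of all other jobs. The lower parts are then known, and the upper parts are uniformly shuffled within classes. Simulating the lower parts gives a policy for $(p-y)^+$.

Each moment of service belongs to one of the two restricted schedules, and a job unfinished there is also unfinished under $A$. At most one service interval of each job meets both parts, so the two schedules together have no more interruptions than $A$. Their costs therefore sum to at most $J_A$.
\end{proof}

\section{A fractional relaxation}
\begin{definition}[Plans]
A \emph{plan} $\pi$ consists of thresholds $0=x_0<x_1<\dots<x_h=\infty$ and \emph{tags} $r_1\ge\dots\ge r_h\ge0$. Its $t$-th \emph{run} takes a job from cumulative service $x_{t-1}$ to $x_t$, or to completion. For $z\in(x_{t-1},x_t]$ put
\[
r_\pi(z)=r_t,\qquad g_\pi(z)=\int_0^zr_\pi(w)\,dw+\kappa(t-1).
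\]
\end{definition}

A tag stands for the number of unfinished jobs during the run. A job of size $z$ has \emph{final tag} $r_\pi(z)$ and is charged $g_\pi(z)$. Both $g_\pi(z)$ and $\one\{r_\pi(z)\le r\}$ are nondecreasing in $z$.

\begin{definition}[Relaxation]
A \emph{profile} $\mu$ gives each class a finitely supported measure $\mu_c$ on $(0,\infty)$. Its work is $W(\mu)=\sum_c\int z\,d\mu_c$. The profile of independent, finitely supported sizes $Z_j$ has $\mu_c=\sum_{j\in c}\operatorname{law}(Z_j)$. For a fixed vector $p$ we denote it by $\mu^p$.

A \emph{solution} gives each class a random plan $\pi_c$. It is \emph{feasible} for $\mu$ if
\begin{equation}\label{eq:feas}
\sum_c\E\,\mu_c\{z:r_{\pi_c}(z)\le r\}\le r\qquad\text{for all }r\ge0.
\end{equation}
Its cost is $\sum_c\E\int g_{\pi_c}\,d\mu_c$. Let $\Phi(\mu)$ be the infimum of the feasible costs.

To \emph{execute} a solution, let each job independently draw a plan for its class. Perform all runs in order of nonincreasing tag, skipping finished jobs. Break ties by job label and then by run index.
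\end{definition}

\paragraph{Worked example.}
Take one class with sizes $(1,1,1,4,4)$ and the plan with $x_1=1$ and tags $5,2$. A short job has final tag $5$ and charge $5$. A long job has final tag $2$ and charge $11+\kappa$. Condition \eqref{eq:feas} holds, and the cost is $37+2\kappa$.

\begin{lemma}[Execution]\label{lem:exec}
Let the sizes $Z_j$ be independent with profile $\mu$; fixed sizes are allowed. Executing a feasible solution of cost $G$ gives $\E J\le G+W(\mu)$.
\end{lemma}
\begin{proof}
While job $j$ is in a run with tag $r$, every other unfinished job has its last run still to come, so its final tag is at most $r$. Given the plan and size of $j$, the expected number of other jobs with final tag at most $r$ is at most $r$, by independence and \eqref{eq:feas}. The run therefore has expected holding cost at most $r+1$ times its length. Sum over runs and add the interruptions.
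\end{proof}

\begin{lemma}[Computation]\label{lem:lp}
A feasible solution of cost at most $\Phi(\mu)+W(\mu)$ can be obtained from a linear program. Its numbers of variables and constraints are polynomial in $k$, the support size of $\mu$, and the total mass of $\mu$.
\end{lemma}
\begin{proof}
In any feasible solution, round the tags up to integers and cap them at the total mass rounded up. This preserves feasibility and adds at most $W(\mu)$ to the cost. Round each finite threshold down to a support point of $\mu_c$ or to zero, and delete empty runs. Final tags on the support are unchanged, and charges do not increase.

A plan of this form is a path in an acyclic graph whose nodes are pairs (threshold, tag). An arc either lowers the tag or represents a run from $x$ to $x'$ with tag $r$. The latter costs $r\int_x^{x'}\mu_c(w,\infty)\,dw+\kappa\mu_c(x',\infty)$ and gives final tag $r$ to mass $\mu_c(x,x']$. Minimize the cost over one unit flow per class, subject to \eqref{eq:feas} at the integer tags, and decompose the flows into paths.
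\end{proof}

A solution computed from an estimate may charge a great deal to a job that the estimate missed. To prevent this, we \emph{cut} each plan $\pi$ at a budget $B>0$. The cut plan follows $\pi$ up to $z_\pi=\sup\{z:g_\pi(z)\le B\}$ and, if $z_\pi<\infty$, finishes with one further run of tag zero.

\begin{lemma}[Transfer between profiles]\label{lem:transfer}
Let $0<\eps\le1$, let $e_c\ge0$ and $e=\sum_ce_c$, and suppose that
\[
\mu_c(z,\infty)\le(1+\eps)\nu_c(z,\infty)+e_c\qquad\text{for all $c$ and all $z\ge0$}.
\]
Take a solution that is feasible for $\nu$ with cost $G$, cut it at $B$, and replace every tag $r$ by $(1+\eps)r+d$, where $d=2(e+G/B)$. The result is feasible for $\mu$, with cost at most
\[
(1+\eps)^2G+2eB+2(e+G/B)\bigl(\kappa+W(\mu)\bigr).
\]
The change of tags does not alter the execution of the cut solution. If $e=0$, then $\Phi(\mu)\le(1+\eps)^2\Phi(\nu)$.
\end{lemma}
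\begin{proof}
If $f$ is nondecreasing with values in $[0,b]$, integrating over its level sets gives
\begin{equation}\label{eq:dom}
\int f\,d\mu_c\le(1+\eps)\int f\,d\nu_c+be_c.
\end{equation}
By \eqref{eq:dom} and Markov's inequality, the expected $\mu$-mass of sizes with $g_\pi(z)>B$ is at most $2G/B+e$. The expected $\mu$-mass with original final tag at most $r$ is at most $(1+\eps)r+e$. Hence the mass with new final tag at most $(1+\eps)r+d$ is at most $(1+\eps)r+d$. No new tag is below $d$, so \eqref{eq:feas} holds.

Since $g_\pi$ is left-continuous, $g_\pi(z_\pi)\le B$. The new charge of size $z$ is therefore at most
\[
(1+\eps)\min\{g_\pi(z),B\}+\kappa\one\{g_\pi(z)>B\}+dz.
\]
By \eqref{eq:dom}, the new cost is at most $(1+\eps)[(1+\eps)G+eB]+\kappa d+dW(\mu)$. An increasing change of tags preserves the order of the runs. The last claim follows by letting $B\to\infty$.
\end{proof}

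\section{Comparing the relaxation with the informed benchmark}
\begin{lemma}[Extracting plans]\label{lem:extract}
Let the sizes $Z_j$ be independent and finitely supported. Suppose a policy divides each job's service into runs and declares a tag at the start of each run, with nonincreasing tags for each job. Then there are random plans $\pi_j$, with $\pi_j$ independent of $Z_j$, such that job $j$ receives exactly the runs and tags that $\pi_j$ prescribes for size $Z_j$.
\end{lemma}
\begin{proof}
Replace $Z_j$ by the largest point of its support, keeping the other sizes and the policy's random choices. Let $\pi_j$ record the runs and tags of $j$ in that execution, with the last threshold set to $\infty$. This plan does not depend on $Z_j$. The actual execution is identical until $j$ has received $Z_j$ units.
\end{proof}

Shuffled sizes are not independent, and an informed policy can learn about one job by finishing others. The next theorem limits the value of that information.

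\begin{theorem}[Relaxation bound]\label{thm:relax}
For every $p$ and $0<\eps\le1$, with $W=\sum_jp_j$,
\[
\Phi(\mu^p)\le(1+\eps)^2\Bigl[V(p)+4\sqrt{kn/\eps}\,(\kappa+W)\Bigr].
\]
\end{theorem}
\begin{proof}
\emph{Rounding.} List the $n_c$ sizes of class $c$ in nonincreasing order and divide them into blocks. After $b$ entries have been used, the next block takes $\lfloor\eps b\rfloor+1$ entries, or all that remain. Round each entry down to the smallest in its block, obtaining $\bar p$. If the blocks lying entirely above $z$ contain $b$ entries, at most $\eps b$ further entries exceed $z$. Hence
\begin{equation}\label{eq:round}
\mu^p_c(z,\infty)\le(1+\eps)\mu^{\bar p}_c(z,\infty).
\end{equation}
Every rank $t$ in a full block of length $\ell$ satisfies $t\le2\ell/\eps$. So $\sqrt\ell$ is at most the sum of $\sqrt{2/(\eps t)}$ over the block. Including the last block, the square roots of the block lengths sum to at most $2\sqrt{2n_c/\eps}+\sqrt{n_c}\le4\sqrt{n_c/\eps}$. If $b_{c,z}$ is the multiplicity of size $z$ in class $c$ of $\bar p$, it follows that
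\[
\sum_{c,z}\sqrt{b_{c,z}}\le d:=4\sqrt{kn/\eps}.
\]

\emph{Decks.} Fix a deterministic policy $A$ for $\bar p$. For each pair $(c,z)$ with $b_{c,z}>0$, a class-$c$ job is \emph{tested} when its service reaches $z$, and it then stops or continues. In time order, these outcomes form a word with $b_{c,z}$ stops. Its length $M_{c,z}$ is the number of class-$c$ entries of $\bar p$ that are at least $z$.

The words determine $\bar p^\sigma$, by replaying $A$. There are $\prod_{c,z}\binom{M_{c,z}}{b_{c,z}}$ tuples of such words and equally many vectors $\bar p^\sigma$. The words are therefore independent and uniform. In other words, each test draws the next card from a shuffled deck belonging to $(c,z)$.

\emph{Coupling.} Give real job $j$ of class $c$ an independent size $Z_j$ with law $\mu_c^{\bar p}/n_c$. Run $A$ on virtual jobs. A real job is served whenever its virtual copy is, until one of the two finishes. All other virtual service is simulated.

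Consider a test at $(c,z)$ before which neither copy has finished. Given the history, the real job stops with probability $\theta=b_{c,z}/M_{c,z}$. Let $\theta'$ be the fraction of stops among the remaining cards. Using the real outcome and fresh randomness, draw the card by a maximal coupling. The card is then a stop with probability $\theta'$, and with probability $(\theta'-\theta)^+$ the virtual job stops while the real job continues. In that case call the real job an \emph{orphan}. At all other tests, draw a stop with probability $\theta'$. The virtual execution has the law of $A$ on $\bar p^\sigma$.

When $t$ cards remain, $\theta'$ is a hypergeometric proportion with mean $\theta$ and variance at most $\theta/t$. So $\E(\theta'-\theta)^+\le\frac12\sqrt{\theta/t}$. The sum over $t\le M_{c,z}$ is at most $\sqrt{b_{c,z}}$, and the expected number of orphans is at most $d$.

\emph{Plans.} The real portion of each maximal service interval of $A$ is a run. Tag it with $d$ plus the number of unfinished virtual jobs. After $A$ ends, finish each orphan in one run of tag $d$. No tag is below $d$.

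Suppose that a job which is not an orphan has final tag at most $r$. Its virtual copy finishes no earlier than it does, and so is among the last $r-d$ virtual jobs to finish. Including the orphans, the expected number of jobs with final tag at most $r$ is thus at most $r$. The total charge is at most $J_A+d\sum_jZ_j+\kappa\cdot\#\{\text{orphans}\}$.

Apply Lemma~\ref{lem:extract}, and give each class the plan of a uniformly chosen member. This solution is feasible for $\mu^{\bar p}$. Taking the infimum over $A$ gives $\Phi(\mu^{\bar p})\le V(\bar p)+d(\kappa+W)$. Lemma~\ref{lem:split}, inequality \eqref{eq:round}, and the last claim of Lemma~\ref{lem:transfer} finish the proof.
\end{proof}

\section{The sampling policy and its phase bound}
\begin{definition}[Sampling policy]\label{def:policy}
Let $0<\eps\le1/10$, $H=\lceil1/\eps\rceil$, $Q=kH^2$, and $q_i=Q2^i$. If $n\le Q4^H$, run the jobs without interruption. Otherwise let $i_0$ be the least integer with $Q4^{i_0}\ge n$, and draw $U$ uniformly from $\{i_0,\dots,i_0+H-1\}$. Perform phases $i=U,U-H,U-2H,\dots$ as long as $i\ge H$.

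A phase starts at a level $a$, initially zero, with each job credited with service $\min\{p_j,a\}$. Put $m=N(a)$. Phase $i$ has three steps.
\begin{enumerate}[leftmargin=*]
\item \emph{Probe.} Sample each job independently with probability $2^{-i}$. Let $\hat N_c(z)$ be $2^i$ times the number of sampled class-$c$ jobs with $p_j>z$, and put
\[
\hat N=\sum_c\hat N_c,\qquad y=\min\{z\ge a:\hat N(z)<q_i\}.
\]
If $y=a$, end the phase. Otherwise serve the unfinished sampled jobs in rounds with quantum $\kappa/m$, until a round ends with fewer than $Q$ of them unfinished. This reveals $y$, and it reveals $\min\{p_j,y\}$ for every sampled job.
\item \emph{Plan.} The \emph{slice} is the vector $p^{(i)}=(p\wedge y-a)^+$. Let $\hat\mu$ put mass $2^i$ on the slice size of each sampled job with $p_j>a$, and set $\hat T_i=W(\hat\mu)=\int_a^y\hat N$. Compute a solution for $\hat\mu$ by Lemma~\ref{lem:lp}.
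\item \emph{Execute.} Cut that solution at $B=(\kappa+\hat T_i)/\eps$ and execute it on the slice, stopping each job when its credited service reaches $y$. The next phase starts at level $y$.
\end{enumerate}
After the last phase, finish the remaining jobs without interruption.
\end{definition}

\paragraph{Accounting.}
Probing service is not credited. The rules and the analysis treat a job as unfinished until its credited service reaches $p_j$. On the machine, probing service is kept, so a job may finish earlier. Its size is then known and its further service is simulated, which can only lower the cost. For the analysis we draw the samples of all phases in advance, independently and from all $n$ jobs. A phase with $y=a$ has no cost, an empty slice, and $\hat T_i=0$.

For phase $i$, let $e_c\ge0$ be the least number such that, for all $z\ge0$,
\begin{equation}\label{eq:err}
N_c(z)\le(1+\eps)\hat N_c(z)+e_c,\qquad \hat N_c(z)\le(1+\eps)N_c(z)+e_c.
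\end{equation}
Put $e=\sum_ce_c$ and $\Lambda_i=2+e/(\eps q_i)$. Let $\Lambda_i'=\Lambda_{i+H}$, with $\Lambda'_U=1$.

\begin{lemma}[Sampling error]\label{lem:sample}
Given $U$, each fixed moment of $\Lambda_i$ is bounded by an absolute constant. For every $z$, the estimate of phase $i$ satisfies
\begin{equation}\label{eq:second}
\E\bigl[\hat N(z)^2\one\{\hat N(z)\ge q_i\}\bigr]\le2\min\{N(z)^2,\;N(z)^6/q_i^4\}.
\end{equation}
\end{lemma}
\begin{proof}
Write $\eta=2^{-i}$. List class $c$ by nonincreasing size, and let $X_t$ count the sampled jobs among the first $t$. Each pair $(N_c(z),\hat N_c(z))$ equals $(t,X_t/\eta)$ for some $t$. Since $\exp(\eps)-1\le\eps(1+\eps)$ and $1-\exp(-\eps)\ge\eps/(1+\eps)$, both
\[
\exp\bigl(\eps[X_t-(1+\eps)\eta t]\bigr)\quad\text{and}\quad
\exp\Bigl(\tfrac{\eps}{1+\eps}[\eta t-(1+\eps)X_t]\Bigr)
\]
are nonnegative supermartingales starting at one. The maximal inequality gives $\Pr(\eps\eta e_c>x)\le2\exp(-x/2)$. Because $Q\ge k/\eps^2$, we have $\Lambda_i\le2+\frac1k\sum_c\eps\eta e_c$. Minkowski's inequality gives the first claim.

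Next, $X=\eta\hat N(z)$ is binomial with parameters $N(z)$ and $\eta$. If $X\ge Q\ge100$ and $s\le6$, then $X^s\le2X(X-1)\cdots(X-s+1)$. Taking expectations gives $\E[\hat N(z)^s\one\{\hat N(z)\ge q_i\}]\le2N(z)^s$. The cases $s=2$ and $s=6$ give \eqref{eq:second}.
\end{proof}

\begin{proposition}[Phase bound]\label{prop:phase}
Phase $i$ ends with $N(y)\le\Lambda_iq_i$. Given $U$ and all samples, its expected cost is at most
\[
\bigl(1+O(\eps\Lambda_i)\bigr)V(p^{(i)})+O\bigl(\Lambda_i^2\Lambda_i'\,q_i(\kappa+\hat T_i)\bigr).
\]
\end{proposition}
\begin{proof}
Drop the index $i$ from $q,\Lambda,\Lambda',\hat T$. Since $\hat N(y)<q$, \eqref{eq:err} gives $N(y)\le2q+e\le\Lambda q$. Assume from now on that $y>a$.

Applying this bound to the previous phase gives $m\le\Lambda'Q2^{i+H}\le\Lambda'Q4^i$. In the first phase, $m\le Q4^i$ by the choice of $i_0$. Hence
\begin{equation}\label{eq:m}
2^{-i}m\le\Lambda'q,\qquad\sqrt{km/\eps}\le\sqrt{Qm}\le\Lambda'q.
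\end{equation}
Let $\mu$ be the true profile of the slice, let $T=W(\mu)=\int_a^yN$, and put $\Delta=q(\kappa+\hat T)$. On $[a,y)$ we have $\hat N\ge q$, and hence $N\le\Lambda\hat N$. Consequently
\begin{equation}\label{eq:T}
\kappa+T\le\Lambda(\kappa+\hat T)=\eps\Lambda B,\qquad eB\le\Lambda\Delta.
\end{equation}

During probing, fewer than $Q$ jobs pass level $y$, each by at most one quantum. So probing lasts at most $2^{-i}\hat T+Q\kappa/m$. Every interruption follows a full quantum, so the cost of probing is at most $2m$ times its duration. By \eqref{eq:m}, this is at most $2\Lambda'\Delta$.

Theorem~\ref{thm:relax}, with \eqref{eq:m} and \eqref{eq:T}, gives
\[
\Phi(\mu)\le(1+O(\eps))V(p^{(i)})+O(\Lambda\Lambda'\Delta).
\]
For $0\le z<y-a$, the tails of $\mu_c$ and $\hat\mu_c$ are $N_c(a+z)$ and $\hat N_c(a+z)$. Both vanish for $z\ge y-a$. By \eqref{eq:err}, Lemma~\ref{lem:transfer} applies in both directions.

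First transfer a solution from $\mu$ to $\hat\mu$. Since $\kappa+\hat T=\eps B$, we obtain $\Phi(\hat\mu)\le(1+O(\eps))\Phi(\mu)+O(\Lambda\Delta)$. The computed solution therefore has $\hat\mu$-cost
\[
G\le\Phi(\hat\mu)+\hat T\le(1+O(\eps))V(p^{(i)})+O(\Lambda\Lambda'\Delta).
\]
Now transfer the computed solution back to $\mu$. By Lemmas~\ref{lem:transfer} and~\ref{lem:exec} and by \eqref{eq:T}, step~3 has expected cost at most
\[
(1+\eps)^2G+2eB+2(e+G/B)\eps\Lambda B+T\le(1+O(\eps\Lambda))G+O(\Lambda^2\Delta)
\]
as a schedule for the slice.

Finally, the $N(y)$ jobs longer than $y$ stay unfinished throughout step~3, and each is interrupted at most once more, at level $y$. They add at most $N(y)(T+\kappa)\le\Lambda^2\Delta$. Adding the three contributions proves the bound.
\end{proof}

\section{From the phase bound to the full policy}
\begin{theorem}[Near instance optimality]\label{thm:main}
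For every $\eps\in(0,1]$ there are a constant $C_\eps=2^{O(1/\eps)}$ and a randomized policy, given only the classes and $\kappa>0$, such that for every positive vector $p$,
\[
\E J(p)\le(1+\eps)V(p)+C_\eps\bigl(\kappa\sqrt{kn}+k^2p_{\max}\bigr).
\]
The policy solves $O(\log n)$ linear programs, each with $n^{O(1)}$ variables and constraints.
\end{theorem}
\begin{proof}
We prove the bound with $1+O(\eps)$ for Definition~\ref{def:policy}, and then rescale $\eps$. If $n\le Q4^H$, the cost is at most $n^2p_{\max}\le H^416^Hk^2p_{\max}$. Otherwise the last phase has index below $2H$ and leaves at most $\Lambda_iQ4^H$ jobs. Finishing them costs $O(H^416^Hk^2p_{\max})$ in expectation. It remains to sum Proposition~\ref{prop:phase} over the phases.

\emph{The benchmark terms.} Let $z_1<\dots<z_L$ be the distinct sizes, let $z_0=0$, and put $v(z)=V(p\wedge z)$. Every phase starts and ends at one of these levels. By Lemma~\ref{lem:split}, $v$ is nondecreasing and $V(p^{(i)})\le v(y)-v(a)$. Thus $\sum_iV(p^{(i)})\le V(p)$.

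Fix $U$ and a level $z<z_L$, and let $E_i$ be the event that $a\le z<y$ in phase $i$. This event implies $\hat N(z)\ge q_i$, so $\Pr(E_i)\le N(z)/q_i$. Except in the first phase it also implies $N(z)\le\Lambda_i'q_{i+H}$, so $\Pr(E_i)=O(q_{i+H}/N(z))$.

Use the first estimate for phases with $q_i\ge N(z)$, the bound one for the earliest phase with $q_i<N(z)$, and the second estimate after that. Two geometric series give $\sum_i\Pr(E_i)^{1/2}=O(1)$. By Cauchy--Schwarz and Lemma~\ref{lem:sample}, $\E\sum_i\Lambda_i\one_{E_i}=O(1)$. Take $z=z_{\ell-1}$, multiply by $v(z_\ell)-v(z_{\ell-1})$, and sum over $\ell$. This gives $\E\sum_i\Lambda_iV(p^{(i)})=O(V(p))$. The benchmark terms therefore total $(1+O(\eps))V(p)$.

\emph{The work terms.} We have $\hat T_i\le\int_0^\infty\hat N\one\{\hat N\ge q_i\}$. Given $U$, Cauchy--Schwarz and Lemma~\ref{lem:sample} yield
\[
\E\bigl[\Lambda_i^2\Lambda_i'q_i\hat T_i\bigr]\le O(1)\int_0^\infty\min\{q_iN(z),\,N(z)^3/q_i\}\,dz.
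\]
Each index $i$ is used with probability at most $1/H\le\eps$. Summed over all integers $i$, the integrand is at most $4N(z)^2$. By \eqref{eq:opt}, the work terms total $O(\eps)V(p)$.

\emph{The price terms.} Since $Q2^{i_0}\le2\sqrt{Qn}$, the remaining terms total
\[
O\Bigl(\kappa\sum_iq_i\Bigr)=O(\kappa Q2^{i_0+H})=O(H2^H\kappa\sqrt{kn}).
\]

For the last claim, $i_0>H$ gives $2^i\le4^{i_0}\le4n$. Each $\hat\mu$ therefore has at most $n$ support points and mass at most $4n^2$, and Lemma~\ref{lem:lp} applies.
\end{proof}

\begin{corollary}[Bounded range]\label{cor:range}
Suppose all sizes lie in a known range $[s_0,s_1]$, and put $D=s_1/s_0$. For every $\kappa>0$ and $\eps\in(0,1]$ there is a policy with
\[
\E J(p)\le\beta V(p),\qquad\beta=1+\eps+4C_\eps D\sqrt{k/n}.
\]
Let $\mathcal F$ be any family of such vectors that is closed under shuffles. If some policy has expected cost at most $R\cdot\OPT$ throughout $\mathcal F$, then this policy has expected cost at most $\beta R\cdot\OPT$ throughout $\mathcal F$.
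\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:main} with price $\kappa'=\min\{\kappa,ns_1\}$. Lowering the price does not increase $V$. If $\kappa'<\kappa$, replace each job's first interruption by running it to completion, and simulate its later service. Each replacement adds at most $ns_1=\kappa'$ to the holding cost, and no interruptions remain.

In either case the additive term is at most $2C_\eps s_1n^2\sqrt{k/n}$, while $V(p)\ge n^2s_0/2$ by \eqref{eq:opt}. For the second claim, $\OPT$ is invariant under shuffles, so $V(p)\le R\cdot\OPT(p)$ on $\mathcal F$.
\end{proof}

When the classes are the distinct reported intervals, $\mathcal F$ may consist of the vectors for which every interval is valid, or exactly one fails, or any number fail. The policy does not depend on $\mathcal F$. It is thus within the factor $\beta$ of the optimal randomized competitive ratio in all of these regimes at once.

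The next result allows all reports to differ. It covers, for example, sizes $Z_j=u_j\xi_j$, where $u_j$ is the reported upper bound and the errors $\xi_j$ are independent with a common, unknown, finitely supported law.

\begin{theorem}[Random instances with ordered reports]\label{thm:random}
Let $n\ge2$, and let $Z_1,\dots,Z_n$ be independent, positive, and finitely supported, with $\Pr(Z_j>z)\ge\Pr(Z_{j+1}>z)$ for all $j<n$ and all $z$. Put $V^*=\inf_A\E J_A(Z)$, where $A$ may depend on all $n$ laws. For every $\eps\in(0,1]$, a policy that knows only this order and $\kappa>0$ achieves
\[
\E J\le(1+\eps)V^*+2^{O(1/\eps)}\Bigl(\kappa\sqrt{n\log n}+(\log n)^2\sum_j\E Z_j\Bigr).
\]
\end{theorem}
\begin{proof}
Form classes of consecutive jobs, with sizes $d_1=\lceil1/\eps\rceil$ and $d_{c+1}=\lceil(1+\eps)d_c\rceil\le(1+2\eps)d_c$. The last class may be smaller. Then $k=O(\eps^{-1}\log n)$. Write $W=\sum_j\E Z_j$.

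Fix a deterministic policy $A$, and tag each of its maximal service intervals with the number of unfinished jobs. The final tags are $n,\dots,1$. Lemma~\ref{lem:extract} therefore gives plans with
\[
\sum_j\E g_{\pi_j}(Z_j)\le\E J_A,\qquad\sum_j\Pr\bigl(r_{\pi_j}(Z_j)\le r\bigr)\le r.
\]
Give each class $c\ge2$ the plan of a uniformly chosen job of class $c-1$. Those jobs are stochastically larger, and both $g_\pi(z)$ and $\one\{r_\pi(z)\le r\}$ are nondecreasing in $z$. So the classes $c\ge2$ have total expected charge at most $(1+2\eps)\E J_A$, and expected mass at most $(1+2\eps)r$ on final tags at most $r$.

Give class~1 a single run of tag zero, and replace every tag $r$ by $(1+2\eps)r+d_1$. The solution is feasible for the profile of $Z$ and costs at most $(1+2\eps)^2\E J_A+d_1W$. For each fixed shuffle, $Z^\sigma$ has independent entries and the same profile. Lemma~\ref{lem:exec} thus gives
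\[
\E V(Z)\le(1+2\eps)^2V^*+(d_1+1)W.
\]
Apply Theorem~\ref{thm:main} to each realization, take expectations, and rescale $\eps$.
\end{proof}

\section{Necessity of the additive terms}
\begin{theorem}[The price term]\label{thm:lower}
There are absolute constants $\delta>0$ and $K_0$ with the following property. Let $\kappa>0$, and let $n\ge K_0k$ jobs form $k$ classes of equal size. For every randomized policy there is a vector $p$ with $p_{\max}\le K_0\kappa/\sqrt{kn}$ and
\[
\E J(p)\ge(1+\delta)V(p)+\delta\kappa\sqrt{kn}.
\]
\end{theorem}

On these instances $k^2p_{\max}\le K_0(k/n)\,\kappa\sqrt{kn}$. The other additive term therefore cannot absorb this loss when $n/k$ is large.

\begin{proof}
Scale time so that $\kappa=1$. Let $K$ be a large constant, let $n\ge K^6k$, and put $q=\sqrt{kn}/K^2$. Then $K\le q\le n/K^5$. Define
\[
z_1=n^{-2},\qquad z_2=z_1+\frac1n,\qquad z_3=z_2+\frac1{Kq},\qquad z_4=z_3+\frac Kq\le\frac{2K}{q}.
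\]
Each class is independently \emph{light} or \emph{heavy}, with equal probability. Given these types, the jobs are independent. A job has size $z_1$ with probability $1-q/n$, and otherwise it is an \emph{outlier}. An outlier has size $z_2$ with probability $1/2$, and otherwise it is \emph{long}. Long jobs have size $z_3$ in light classes and $z_4$ in heavy classes.

Let $M$ count the outliers and let $L$ count the jobs of size $z_4$. Put $J_0=(K/q)L(L+1)/2$ and $t_i=(n-i)/n$. We have $\E M^2\le2q^2$ and $\E J_0\le2Kq$.

\emph{A policy that knows the types.} Pass through the jobs in label order. Serve job $i$ up to $z_1$ if its class is light and $t_i>1/2$, and up to $z_2$ otherwise. Then finish the jobs one at a time, light classes first.

Service below $z_1$ has total holding cost at most $1$. An outlier stopped at $z_1$ costs one interruption. An outlier continued to $z_2$ has holding cost at most $t_i+M/n$ and is interrupted with probability $1/2$. The second pass costs at most $J_0+M^2z_3$. Given the types, the law of $p$ is invariant under shuffles. Hence
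\begin{equation}\label{eq:informed}
\begin{aligned}
\E V(p)&\le\E J_0+\frac q2\int_0^1\Bigl(\min\{1,t+\tfrac12\}+t+\tfrac12\Bigr)dt+O(q/K)\\
&=\E J_0+\tfrac{15}{16}q+O(q/K).
\end{aligned}
\end{equation}

\emph{A policy that does not know the types.} By averaging, we may take the policy to be deterministic. Charge each job for three things: its interruptions, the full holding cost during its service below $z_3$, and the holding cost of the jobs of size $z_2$ during its service above $z_3$. The holding cost of the jobs of size $z_4$ during service above $z_3$ is not charged. It is at least $J_0$, by the SPT bound for $L$ jobs of length $K/q$. So $J$ is at least $J_0$ plus the total charge. We show that the expected total charge is at least $\frac{31}{32}q-O(q/K)$, and may assume that it is at most $q$.

Call a long job \emph{exceptional} if, when it reaches $z_2$, fewer than $q/K$ jobs of size $z_2$ are unfinished. Given the types and the set of outliers, the successive outcomes at $z_2$ are independent fair coins. Reading them backwards shows that the expected number of exceptional jobs is at most $\lceil q/K\rceil$. Add one to the charge of each exceptional job. This changes the expected total by $O(q/K)$.

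A class is \emph{revealed} when one of its jobs first reaches $z_3$. Until then its type is independent of the history. If at that moment at least $n/K$ jobs have not yet reached $z_1$, the revealing job has been charged holding cost at least $n/(K^2q)$. The expected number of classes revealed this early is thus at most $K^2q^2/n=k/K^2$.

Number the jobs in the order in which they reach $z_1$. Call index $i$ \emph{good} if $n-i\ge n/K$ and the class of the $i$-th job is unrevealed when that job reaches $z_1$. In expectation, $O(n/K)$ indices are not good.

Condition on the history just before the outcome at a good index $i$. The job is an outlier with probability $q/n$. In that case the history determines whether it is served on to $z_2$ without interruption.
\begin{itemize}[leftmargin=*]
\item If it is, this service is charged at least $t_i$. With probability $1/2$ the job is long. It is then either interrupted or served on to $z_3$, at holding cost at least $n/(K^2q)\ge1$. Its expected charge is at least $t_i+1/2$.
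\item If it is not, it is charged one interruption. With probability $1/4$ its size is $z_4$. In that event it is exceptional, or it is interrupted again after reaching $z_2$, or it delays at least $q/K$ jobs of size $z_2$ by $K/q$ each. Every alternative adds at least one, so its expected charge is at least $5/4$.
\end{itemize}
Summing over the good indices gives
\begin{equation}\label{eq:uninformed}
\E J\ge\E J_0+q\int_0^1\min\{\tfrac54,t+\tfrac12\}\,dt-O(q/K)=\E J_0+\tfrac{31}{32}q-O(q/K).
\end{equation}

Fix $K$ so large that \eqref{eq:informed} and \eqref{eq:uninformed} give $\E[J-V]\ge q/64$ and $\E V\le3Kq$. For a small absolute constant $\delta$, we obtain $\E[J-(1+\delta)V]\ge q/128\ge\delta\sqrt{kn}$. Some vector in the support satisfies the claim, with $K_0=K^6$.
\end{proof}

\begin{proposition}[The size term]\label{prop:lower}
There is an absolute constant $\delta>0$ with the following property. For any $\kappa>0$, any partition into $k\ge2$ classes, and any randomized policy, there are vectors $p$ with arbitrarily large $p_{\max}$ and
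\[
\E J(p)\ge(1+\delta)V(p)+\delta k^2p_{\max}.
\]
\end{proposition}
\begin{proof}
Give one job in each class the size $M$ or $2M$, independently and with equal probability. Give all other jobs size one. Let $S\le k(k+1)M$ be the SPT cost of the $k$ large jobs. An informed policy can serve every job for one unit and then use SPT, so $V\le S+n^2+k\kappa$.

For any policy, the completion times of the large jobs sum to at least their total size plus a term for each pair. That term is the service the two have received when the first of them completes, and it is at least the smaller of their sizes. Which member of a pair first receives $M$ units is independent of their two sizes. With probability $1/4$, that member has size $2M$ and the other has size $M$. The term is then at least $2M$, whereas SPT pays $M$. Hence $\E J\ge\E S+k(k-1)M/8$. Take $M$ large and $\delta$ small.
\end{proof}

With a single class, the additive terms can be exchanged for a constant factor.

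\begin{proposition}[Constant factor for one class]\label{prop:rr}
Let $k=1$ and $\kappa>0$. Serve the jobs in rounds, using quantum $\kappa/m$ in a round that starts with $m$ unfinished jobs. With $S=\sum_j\min\{np_j,\kappa\}$, this deterministic policy satisfies
\[
J(p)\le8\OPT(p)+6S\le20V(p).
\]
\end{proposition}
\begin{proof}
Let round $h\ge0$ start with $m_h$ jobs and last $T_h\le\kappa$. Each interruption follows a full quantum, so the round costs at most $2m_hT_h$. Round zero costs at most $2S$, and $\kappa m_1\le S$.

A later round with $m_{h+1}\ge m_h/2$ costs at most $4\int N^2$, taken over the service levels it covers. By \eqref{eq:opt}, these rounds total at most $8\OPT$. Each remaining round costs at most $2\kappa m_h$ and halves the number of jobs, so these total at most $4\kappa m_1\le4S$.

For the second inequality, fix a deterministic policy. The sequence of entries of $p$, in the order their jobs are started, determines the shuffle by replay. It is therefore a uniform permutation. If the $i$-th started job has size $z$, its first service interval costs at least $\min\{(n-i+1)z,\kappa\}\ge\frac{n-i+1}{n}\min\{nz,\kappa\}$. Summing expectations gives $V\ge S/2$, and \eqref{eq:opt} gives $V\ge\OPT$.
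\end{proof}

\section{Related work}
Motwani, Phillips, and Torng \cite{mpt} show that round robin attains the optimal nonclairvoyant ratio of two for a batch, and they analyze geometric policies with few preemptions. Bartal et al.\ \cite{bartal} price preemptions when sizes are known on arrival. Blue, Im, and Lindermayr \cite{blue} bound the number of preemptions in terms of prediction error. Our objective and reports are those of Bridges \cite{bridges}. These works compare with a clairvoyant schedule, whereas Theorem~\ref{thm:main} compares with every nonclairvoyant policy on every shuffled instance.

The benchmark is the random-order form of instance optimality of Afshani, Barbay, and Chan \cite{abc}. The closest scheduling result is due to Rozho\v{n} \cite{rozhon}, who proves instance optimality on shuffled inputs for scheduling with testing, also by learning from a sample. There a test reveals a job's size. Here a size is learned only by serving the job in full, and stopping early has a price. This is the source of Theorem~\ref{thm:lower}.

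With known independent laws and free preemption, an index policy is optimal \cite{sevcik,gittins}. Switching costs destroy index optimality for bandits in general \cite{banks}. Merlis et al.\ \cite{merlis} learn the means of exponentially distributed job types while scheduling, and Gast, Gaujal, and Obrecht \cite{gast} construct an index policy for a queue from samples. Theorem~\ref{thm:main} assumes no law and pays for its own samples.

Tradeoffs between consistency and robustness are studied by Purohit, Svitkina, and Kumar \cite{psk}, Wei and Zhang \cite{wz}, and Benomar and Perchet \cite{bp}. Their models allow a separate prediction for every job, so they do not conflict with Corollary~\ref{cor:range}, which needs $k$ small relative to $n$.

Several of our tools have earlier sources. Indexing by unfinished jobs is the weight-space view of Megow and Verschae \cite{mv}. The execution rule is independent rounding in the style of Schulz and Skutella \cite{ss}, and relaxations by single-arm policies are standard for bandits; see Guha and Munagala \cite{gm}. Im et al.\ \cite{im} estimate a median by running round robin on a sample. Rounding by ranks comes from bin packing \cite{fl}, and the offset $U$ is the shifting technique of Hochbaum and Maass \cite{hm}. The new elements are the comparison of the priced relaxation with the shuffled benchmark, the phase analysis without a range assumption, and the matching $\kappa\sqrt{kn}$ lower bound.

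\section{Limitations and conclusion}
The results concern one machine, unweighted jobs released together, and a known positive price that consumes no machine time. The randomized guarantees hold in expectation for instances fixed in advance. When $k$ is comparable to $n$, the benchmark can be clairvoyant and the additive terms dominate. If reports are rounded to reduce $k$, the benchmark also sees only the rounded reports. Theorem~\ref{thm:random} removes that restriction under a stochastic assumption. We do not know whether the exponential dependence of $C_\eps$ on $1/\eps$ is needed.

Within these limits, exact knowledge of the sizes behind each report saves at most a factor $1+\eps$ and an additive amount of order $\kappa\sqrt{kn}+k^2p_{\max}$. For small fixed $\eps$, no policy can improve the order of either term.

\end{document}
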